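\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{H}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Dir}{\textnormal{\textsc{Direction}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\unit}{unit}

\title{A Short Proof that Linear Separators\\
Can Be Efficiently Learned with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awasthi, Balcan and Long proved that origin-centered linear separators can be
learned to error $\epsilon$ in polynomial time under any isotropic log-concave
distribution, despite malicious noise or adversarial label noise of rate
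$\Omega(\epsilon)$, from a number of labels polylogarithmic in $1/\epsilon$.
We give a short proof that treats both noise models at once.

Each round of our algorithm averages examples near the current decision
boundary and takes one step. An example is admitted to the average if it passes
a single quadratic test, taken from the barrier method of Batson, Spielman and
Srivastava. This test makes the second moments of the admitted examples small
by construction, so that the probabilistic analysis reduces to counting three
kinds of examples. No optimization problem is solved, and no uniform
convergence, matrix concentration or regret bound is used.
\end{abstract}

\section{Introduction}

\noindent{\bf Overview.}
Under malicious noise, error $\epsilon$ is in general attainable only if the
noise rate is $O(\epsilon)$ \cite{KL93}. Awasthi, Balcan and Long \cite{ABL17}
showed that, for linear separators and isotropic log-concave distributions, an
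efficient algorithm comes within a constant factor of this limit, and that it
needs few labels. We prove their two main theorems again with a more elementary
algorithm. The proof consists of three short lemmas and an induction. Beyond
basic probability and linear algebra, it imports only a standard fact about
log-concave densities in the plane (Fact~\ref{f:plane}).

\smallskip
\noindent{\bf Learning and Noise Models.}
An unknown distribution $D$ on $\R^d$ and an unknown unit vector $w^*$ are
fixed. The learner seeks a vector $w$ with small
\[
\err(w)=\Pr_{x\sim D}[\sign(w\cdot x)\ne\sign(w^*\cdot x)].
\]
It obtains examples $(x,y)\in\R^d\times\{-1,1\}$ one at a time. Under
\emph{malicious noise} of rate $\eta$ \cite{Val85,KL93}, a fresh coin is tossed
for each example. With probability $1-\eta$ the example is
$(x,\sign(w^*\cdot x))$ for a fresh $x\sim D$. Otherwise it is chosen by an
unbounded adversary who knows everything that has happened so far, including
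the learner's state. Under \emph{adversarial label noise} of rate $\eta$
\cite{KSS94}, the examples are independent draws from a distribution whose
$x$-marginal is $D$ and for which $\Pr[y\ne\sign(w^*\cdot x)]\le\eta$.
An \emph{active} learner is shown only $x$, and is charged for each label $y$
that it requests. Any active learner can also be run passively.

\smallskip
\noindent{\bf Previous Work.}
Kalai et al.\ \cite{KKMS08} analyzed the average of $yx$ in both noise models,
and Klivans, Long and Servedio \cite{KLS09} combined averaging with the removal
of outliers in directions of large variance. The algorithm of \cite{ABL17}
localizes to a shrinking band, following Balcan, Broder and Zhang \cite{BBZ07}.
Within the band it weights the examples by solving a linear program with
infinitely many constraints, whose separation oracle is a nonconvex quadratic
program. It then minimizes a hinge loss. The analysis needs uniform convergence
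for both steps, a comparison of weighted and clean losses, and a bound on the
error outside the band. Shen reduced the sample size with a matrix Chernoff
bound \cite{She21b}, and the running time with matrix multiplicative weights
\cite{She23}.

Several later algorithms avoid the hinge loss. For the uniform or Gaussian
distribution, these include a localized Perceptron \cite{YZ17}, robust
estimation of localized averages of $yx$ \cite{DKS18}, and online gradient
descent on a sequence of nonconvex losses \cite{DKTZ22}. For log-concave
distributions, the simplest proof we know is that of Diakonikolas, Kontonis,
Tzamos and Zarifis \cite{DKTZ20}. They show that approximate stationary points
of a sigmoid loss are close to $\pm w^*$, invoke a convergence theorem for
stochastic gradient descent, and select from a list of candidates. This covers
label noise only, and uses $\tilde O(d/\epsilon^4)$ labels. Building on
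\cite{ZSA20}, Shen \cite{She21a} gave an active learner based on mirror
descent, again for label noise only.

\subsection{Our Results}

The following statement contains Theorems 1.1 and 1.2 of \cite{ABL17}.

\begin{theorem}\label{t:main}
There are an absolute constant $C>0$ and an active learning algorithm with the
following property. Let $D$ be isotropic log-concave on $\R^d$, let
$0<\epsilon<1/4$ and $0<\delta<1$, and suppose that the examples suffer either
malicious noise or adversarial label noise of rate $\eta\le C\epsilon$. Then,
with probability at least $1-\delta$, the algorithm outputs a unit vector $w$
with $\err(w)\le\epsilon$.

It runs in time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$, draws
$O(n/\epsilon)$ examples, and requests $O(n\log(1/\epsilon))$ labels, where
$n=O(d+\log(1/\delta)+\log\log(1/\epsilon))$.
\end{theorem}

Table~\ref{tab} compares the ingredients with those of earlier proofs. A
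by-product of the simplification is that our bounds on examples and labels are
linear in $d$, with no factor of $\log d$.

\begin{table}[ht]
\centering\small
\caption{Proofs of noise tolerance $\Omega(\epsilon)$ for isotropic log-concave
distributions. Polylogarithms are in $d$, $1/\epsilon$ and $1/\delta$.}
\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|l|}
\hline
 & Noise & Update & Outlier removal & Labels\\ \hline
\cite{ABL17} & both & hinge loss minimization & semi-infinite LP
  & $d^2\cdot\mathrm{polylog}$\\
\cite{She21b} & malicious & hinge loss minimization & semi-infinite LP
  & $d\cdot\mathrm{polylog}$\\
\cite{DKTZ20} & label & nonconvex SGD & none & $\tilde O(d/\epsilon^4)$\\
\cite{She21a} & label & mirror descent & none
  & $d\cdot\mathrm{polylog}$\\ \hline
Here & both & one average & one test per example
  & $O(n\log(1/\epsilon))$\\ \hline
\end{tabular}
\end{table}

\subsection{Techniques}

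\noindent{\bf Averaging in a band.}
Let $v$ be the component of $w^*$ orthogonal to the current hypothesis $w$.
Every correctly labeled example in the band $|w\cdot x|\le b$ satisfies
$y(v\cdot x)\ge|v\cdot x|-2b$. So no clean example pulls the average of $yx$
far in the wrong direction, and it is enough to \emph{count} those that pull it
in the right one. We never need the average to be close to its expectation.
Stepping along a localized average is an established idea
\cite{DKS18,DKTZ20,DKTZ22}, and our Lemma~\ref{l:band} is a finite-sample
relative of the gradient bound in \cite{DKTZ20}. We bound the effect of noise
in the band by second moments and Cauchy--Schwarz, as in \cite{ABL17}.

\smallskip
\noindent{\bf Outlier removal on arrival.}
In \cite{KLS09,ABL17,She21b} one first proves that the clean sample has small
second moments in all relevant directions, and then searches the corrupted
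sample for a large part with the same property. We replace both steps by the
upper barrier test of Batson, Spielman and Srivastava \cite{BSS12}. Charikar,
Steinhardt and Valiant \cite[Proposition 1.1]{CSV17} used that method to show
that a clean sample contains a large subset of bounded covariance, which then
serves as the unknown good set in the analysis of another algorithm.
Lemma~\ref{l:filter} and its combination with Markov's inequality come from
these two papers, and we include their proofs. Our observation is that the
learner can apply the test directly to the corrupted stream. Whatever the
adversary has inserted so far, the admitted examples have bounded second
moments, and the next clean example is likely to be admitted.

\smallskip
\noindent{\bf Initialization.}
As in \cite{ZSA20,She21a}, the first hypothesis is built from averages of
$yx$. Here it needs no separate analysis. Lemma~\ref{l:band} holds at every
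angle, and $w^*$ cannot be nearly parallel to two coordinate axes, so two calls
to the same subroutine give a vector at an acute angle to $w^*$.

\subsection{Recent developments}

Zheng \cite{Zhe26} obtained a constant-factor agnostic learner for affine
halfspaces under log-concave distributions, using the argument of
\cite{DKTZ20} for the origin-centered step. Diakonikolas, Iakovidis and Ma
\cite{DIM26} obtained nearly optimal noise tolerance on the Boolean hypercube.
We do not address these settings.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\theta(u,v)\in[0,\pi]$ for the
angle between two vectors, $e_1,\dots,e_d$ for the standard basis, and
$\preceq$ for the positive semidefinite order. Let $\unit(u)=u/\|u\|$, with
$\unit(0)=e_1$. A distribution is \emph{isotropic log-concave} if it has mean
zero, identity covariance, and a density with concave logarithm. Running time
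counts arithmetic operations on reals, including square roots. We assume
$d\ge2$ until the end of Section~\ref{s:together}.

The \emph{history} is everything generated so far, including hidden labels and
coins. We use only the following property of the noise.
\begin{itemize}
\item[(N)] With each draw is associated a point $\bar x\sim D$, independent of
the history. Given the history, the example equals
$(\bar x,\sign(w^*\cdot\bar x))$ with probability at least $1-\eta$.
\end{itemize}
For label noise, take $\bar x=x$. For malicious noise, draw the fresh point
$\bar x$ whether or not the adversary takes over. We call an example
\emph{clean} if the equality in (N) holds, and \emph{noisy} otherwise.

We also use the Chernoff bound in its sequential form. Let $Z$ count the
successes in $N$ successive trials. Then
\begin{equation}\label{e:chernoff}
\Pr[Z>2pN]\le e^{-pN/8},\qquad\text{respectively}\qquad
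\Pr[Z<pN/2]\le e^{-pN/8},
\end{equation}
if each trial succeeds, given the history, with probability at most $p$,
respectively at least $p$. Indeed, conditioning on one trial at a time gives
$\E\,2^{Z}\le e^{pN}$, respectively $\E\,2^{-Z}\le e^{-pN/2}$, and Markov's
inequality applies.

\section{Learning with malicious or adversarial label noise}

For a list $W$ of points in $\R^d$ and a constant $L>0$, define
\[
A_W=L(d+|W|)I-\sum_{x\in W}xx^\top,\qquad B_W=A_W+LI,\qquad
Q_W=B_W^{-1}+\frac{B_W^{-2}}{L\tr B_W^{-2}}.
\]
The matrix $A_W$ is the unspent part of a budget for second moments, and
$x^\top Q_Wx$ is a price for $x$ that is high in directions where little budget
remains. Lemma~\ref{l:filter} shows that the inverses exist whenever they are
needed. The learner is Algorithm~\ref{a:main}, with the parameters listed in
Section~\ref{s:param}.

\begin{algorithm}
\caption{\sc Learning in either noise model}\label{a:main}
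\textbf{Input}: accuracy $\epsilon$, confidence $\delta$.
\begin{enumerate}\itemsep0pt
\item Let $w_0=\unit\bigl(\Dir(e_1,1)+\Dir(e_2,1)\bigr)$.
\item For $k=0,\dots,s-1$, let
$w_{k+1}=\unit\bigl(w_k+\tfrac{\gamma r_k}{4}\,\Dir(w_k,r_k)\bigr)$.
\end{enumerate}
\textbf{Output}: $w_s$.
\end{algorithm}

\begin{algorithm}
\caption{$\Dir(w,r)$}\label{a:dir}
\textbf{Input}: a unit vector $w$, a radius $r$.
\begin{enumerate}\itemsep0pt
\item Let $b=r/(512K^3)$, $N=\lceil n/b\rceil$ and $m=bN$. Let $W$ be the empty
list.
\item Repeat $N$ times: draw an unlabeled example $x$, and append it to $W$ if
$|w\cdot x|\le b$ and $x^\top Q_Wx<1$.
\item If $|W|>4Km$, stop and output $0$. Otherwise request the label $y$ of
each $x\in W$.
\end{enumerate}
\textbf{Output}: $\displaystyle
g=\frac1{16K^2m}\,(I-ww^\top)\sum_{x\in W}yx$.
\end{algorithm}

Theorem~\ref{t:main} will follow from this guarantee.

\begin{theorem}\label{t:detailed}
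If $D$ is isotropic log-concave and {\rm(N)} holds with $\eta\le C\epsilon$,
then with probability at least $1-\delta$, Algorithm~\ref{a:main} has
$\|w_k-w^*\|\le r_k$ for all $0\le k\le s$.
\end{theorem}

\subsection{Properties of isotropic log-concave distributions}

\begin{fact}[Lov\'asz and Vempala {\cite[Theorems 5.1 and 5.14]{LV07}}]
\label{f:plane}
There are absolute constants $c_1,c_2>0$ such that, if $x$ is isotropic
log-concave and $w,u$ are orthonormal, then $(w\cdot x,u\cdot x)$ has a
log-concave density $f$ with $f(z)\le c_2$ for all $z\in\R^2$ and $f(z)\ge c_1$
for $\|z\|\le1/9$.
\end{fact}

The consequences that we need are well known (compare \cite{KLT09,ABL17}), and
we derive them here.

\begin{lemma}\label{l:geom}
There is an absolute constant $K\ge20$ such that the following holds for every
isotropic log-concave $x$, every unit vector $w$ and every $0<b\le1/K$, with
$S=\{x:|w\cdot x|\le b\}$.
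\begin{enumerate}\itemsep0pt
\item[(a)] $\Pr[x\in S]\le Kb$ and $\E[xx^\top 1_{x\in S}]\preceq KbI$.
\item[(b)] $\Pr[x\in S\text{ and }|v\cdot x|\ge\|v\|/K]\ge b/K$ for every
$v\perp w$.
\item[(c)] $\err(w)\le K\|w-w^*\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, a density $f$ as in Fact~\ref{f:plane} decays exponentially. If
$f(z)\ge c_1/e$, then $f\ge c_1/e$ on the triangle spanned by $z$ and the
diameter of the disc of radius $1/9$ perpendicular to $z$. Its area is
$\|z\|/9$, so $\|z\|\le9e/c_1<R:=25/c_1$. Hence $f\le f(0)/e$ on the circle of
radius $R$. By concavity of $\log f$ along rays,
$f(z)\le f(0)e^{-\|z\|/R}$ outside that circle. Thus
$f(z)\le c_2e^{1-\|z\|/R}$ everywhere.

(a) Given a unit vector $a$, choose $u$ so that the span of $w,u$ contains $a$,
and put $t=u\cdot x$. On $S$, both $1$ and $(a\cdot x)^2$ are at most $1+t^2$,
and
\[
\E[(1+t^2)1_{x\in S}]\le2b\int_{\R}(1+t^2)\,c_2e^{1-|t|/R}\,dt=O(b).
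\]

(b) Choose $u$ with $v=\|v\|u$. The event contains the preimage of the
rectangle $[-b,b]\times[\frac1{20},\frac1{12}]$. This rectangle lies in the
disc of radius $1/9$, so its probability is at least $c_1b/15$.

(c) In a plane containing $w$ and $w^*$, the two classifiers disagree on two
sectors of angle $\theta=\theta(w,w^*)\le\frac\pi2\|w-w^*\|$. Their probability
is at most $2\theta\int_0^\infty c_2e^{1-t/R}\,t\,dt=O(\theta)$.
\end{proof}

\subsection{Parameters for the algorithm}\label{s:param}

With $K$ from Lemma~\ref{l:geom}, fix the absolute constants
\[
L=8K^2,\qquad \alpha=K^{-10},\qquad \gamma=\frac1{128K^4},\qquad
C=\frac{\alpha}{512K^4}.
\]
Let $r_k=\frac32(1-\gamma^2/16)^k$, and let $s=O(\log(1/\epsilon))$ be the
first index with $r_s\le\epsilon/K$. Let
\[
n=d+\left\lceil\frac8\alpha\ln\frac{3(s+2)}\delta\right\rceil.
\]
Each of the $s+2$ calls to $\Dir$ has $\epsilon/K<r\le3/2$. So, when
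$\eta\le C\epsilon$, each call has
\begin{equation}\label{e:call}
b\le1/K,\qquad \eta\le\alpha b,\qquad d\le n\le m\le n+1.
\end{equation}

\subsection{Analysis of the outlier removal test}

The next lemma is deterministic, so it does not matter who chose the points.

\begin{lemma}[after \cite{BSS12}]\label{l:filter}
Suppose that $W$ is built from the empty list by appending only points $x$ that
satisfy $x^\top Q_Wx<1$ for the current list. Then at all times
\[
\sum_{x\in W}xx^\top\preceq L(d+|W|)I,\qquad Q_W\succ0,\qquad
\tr Q_W\le2/L.
\]
\end{lemma}

\begin{proof}
We omit the subscript $W$, and show by induction that $A\succ0$ and
$\tr A^{-1}\le1/L$. This gives all three claims, because $B\succ A$ and
$\tr Q=\tr B^{-1}+1/L$. It holds at the start, when $A=LdI$.

Appending $x$ replaces $A$ by $B-xx^\top$. The test says that
\[
x^\top B^{-2}x<(1-x^\top B^{-1}x)\,L\tr B^{-2}.
\]
In particular $x^\top B^{-1}x<1$, so $B-xx^\top\succ0$. By the
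Sherman--Morrison formula,
\[
\tr(B-xx^\top)^{-1}
=\tr B^{-1}+\frac{x^\top B^{-2}x}{1-x^\top B^{-1}x}
\le\tr B^{-1}+L\tr B^{-2}\le\tr A^{-1}.
\]
The last step holds because
$\frac1{\lambda+L}+\frac L{(\lambda+L)^2}\le\frac1\lambda$ for each eigenvalue
$\lambda$ of $A$.
\end{proof}

\subsection{The average within a band in each iteration}

\begin{lemma}\label{l:band}
Under the assumptions of Theorem~\ref{t:detailed}, consider any call
$\Dir(w,r)$ made by Algorithm~\ref{a:main}, and condition on the history before
it. With probability at least $1-\delta/(s+2)$, its output satisfies
\begin{equation}\label{e:good}
g\perp w,\qquad\|g\|\le1,\qquad
g\cdot w^*\ge\gamma\bigl(\sin\theta(w,w^*)-r/8\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\{x:|w\cdot x|\le b\}$ and $v=(I-ww^\top)w^*$, so that
$\|v\|=\sin\theta(w,w^*)$. Call an example \emph{useful} if it is clean, is
appended to $W$, and has $|v\cdot x|\ge\|v\|/K$.

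Condition on the history before one draw. This fixes $Q_W$, while the point
$\bar x$ of (N) still has distribution $D$. By Markov's inequality,
Lemma~\ref{l:geom}(a) and Lemma~\ref{l:filter},
\[
\Pr[\bar x\in S\text{ and }\bar x^\top Q_W\bar x\ge1]
\le\tr\bigl(Q_W\,\E[\bar x\bar x^\top1_{\bar x\in S}]\bigr)
\le\frac{2Kb}L=\frac b{4K}.
\]
By (N), Lemma~\ref{l:geom}(a,b) and \eqref{e:call}, the example is therefore
\begin{itemize}\itemsep0pt
\item appended with probability at most $Kb+\eta\le2Kb$,
\item noisy with probability at most $\eta\le\alpha b$,
\item useful with probability at least
$\frac bK-\frac b{4K}-\eta\ge\frac b{2K}$.
\end{itemize}
Apply \eqref{e:chernoff} with $p=2Kb$, $\alpha b$ and $b/(2K)$, recalling that
$m=bN$. Except with probability $3e^{-\alpha m/8}\le\delta/(s+2)$, after the
$N$ draws we have
\[
|W|\le4Km,\qquad \#\text{noisy}\le2\alpha m,\qquad
\#\text{useful}\ge\frac m{4K}.
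\]
We show that these three counts imply \eqref{e:good}. The first ensures that
the call does not stop early, and $g\perp w$ holds by construction.

Since $L(d+|W|)\le40K^3m$, Lemma~\ref{l:filter} and Cauchy--Schwarz give, for
every vector $a$ and every sublist $U$ of $W$,
\begin{equation}\label{e:cs}
\sum_{x\in U}|a\cdot x|\le\|a\|\sqrt{40K^3m\,|U|}.
\end{equation}
Taking $U=W$ and maximizing over unit $a$ gives
$\|\sum_{x\in W}yx\|\le\sqrt{160}\,K^2m$, so $\|g\|\le1$.

It remains to bound $16K^2m\,(g\cdot w^*)=\sum_{x\in W}y(v\cdot x)$ from below.
By \eqref{e:cs}, the noisy terms have total absolute value at most
$m\|v\|\sqrt{80K^3\alpha}\le m\|v\|/(8K^2)$, where we used $K\ge20$. For
$x\in S$ we have $|v\cdot x-w^*\cdot x|=|w\cdot w^*|\,|w\cdot x|\le b$. So each
clean term satisfies
\[
y(v\cdot x)\ge|w^*\cdot x|-b\ge|v\cdot x|-2b.
\]
Keeping $|v\cdot x|$ only for the useful examples, and substituting
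$b=r/(512K^3)$, we get
\[
\sum_{x\in W}y(v\cdot x)
\ge\frac m{4K}\cdot\frac{\|v\|}K-2b\cdot4Km-\frac{m\|v\|}{8K^2}
=\frac m{8K^2}\Bigl(\|v\|-\frac r8\Bigr).
\]
Dividing by $16K^2m$ finishes the proof.
\end{proof}

\subsection{Putting it together}\label{s:together}

\begin{proof}[Proof of Theorem~\ref{t:detailed}]
With probability at least $1-\delta$, all $s+2$ calls satisfy \eqref{e:good}.
We assume this and use induction on $k$.

For $k=0$, note that
$\sin\theta(e_i,w^*)\ge\sin^2\theta(e_i,w^*)=1-(e_i\cdot w^*)^2$, so the sines
for $i=1,2$ add up to at least $1$. The sum of the first two outputs thus has
inner product at least $\gamma(1-\frac14)>0$ with $w^*$. Hence
$\|w_0-w^*\|<\sqrt2<r_0$.

For the inductive step, write $w=w_k$, $r=r_k$ and $\rho=\|w-w^*\|\le r$. Let
$g$ be the output of $\Dir(w,r)$, and let $u=w+\frac{\gamma r}4g$. Since
$\rho\le3/2$, we have $\sin\theta(w,w^*)=\rho\sqrt{1-\rho^2/4}\ge\rho/2$. By
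\eqref{e:good},
\begin{align*}
\|u-w^*\|^2
&=\rho^2-\frac{\gamma r}2\,g\cdot w^*+\frac{\gamma^2r^2}{16}\|g\|^2
\le\rho^2-\frac{\gamma^2r}2\Bigl(\frac\rho2-\frac r8\Bigr)
  +\frac{\gamma^2r^2}{16}\\
&=\rho\Bigl(\rho-\frac{\gamma^2r}4\Bigr)+\frac{\gamma^2r^2}8
\le r^2\Bigl(1-\frac{\gamma^2}4\Bigr)+\frac{\gamma^2r^2}8
=r^2\Bigl(1-\frac{\gamma^2}8\Bigr)\le r_{k+1}^2.
\end{align*}
Since $g\perp w$, we have $\|u\|\ge1$. So $w_{k+1}$ is the projection of $u$
onto the unit ball, a convex set that contains $w^*$. It follows that
$\|w_{k+1}-w^*\|\le\|u-w^*\|\le r_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Both noise models satisfy (N). By Theorem~\ref{t:detailed} and
Lemma~\ref{l:geom}(c), with probability at least $1-\delta$ we have
$\err(w_s)\le Kr_s\le\epsilon$.

Each of the $s+2$ calls requests at most $4K(n+1)$ labels. A call with radius
$r$ draws $O(n/r)$ examples. The radii $r_0,\dots,r_{s-1}$ decrease
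geometrically and exceed $\epsilon/K$, so $O(n/\epsilon)$ examples are drawn in
all. Each costs $O(d^3)$ operations, even if $Q_W$ is computed from scratch.

If $d=1$, append an independent standard Gaussian coordinate to each example.
The assumptions of Theorem~\ref{t:detailed} then hold in $\R^2$ with target
$(w^*,0)$. Since $r_s<1$, its conclusion implies that the sign of the first
coordinate of $w_s$ is $w^*$, and we output that sign.
\end{proof}

\section{Discussion}

Log-concavity enters only through Lemma~\ref{l:geom}, so the proof applies to
any distribution with its three properties, for a known constant $K$. We have
made no attempt to optimize the constants, and $C$ is very small.

The proof does rely on the next clean point being independent of the current
test. This holds in both models of \cite{ABL17}. It fails for an adversary who
sees the whole sample before corrupting it, as in the nasty noise model studied
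in \cite{DKS18,She21b}, and we make no claim about that model. It is natural to
ask whether presenting the sample to the test in random order gives an equally
short proof there.

\end{document}
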